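# Optimal Noise for the Moments Accountant: Poisson-Type Tails and the Best p-Power Exponential Mechanism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Ren, Zhao and Yang argued that the Gaussian mechanism (GM) does not minimize the privacy loss reported by the moments accountant (MA) at a given mean square error. They proposed the $p$-power exponential mechanism ($p$EM), with density proportional to $\exp(-\|x\|^p/\beta)$, and left open a formula for the best $p$. We study the same minimization over all noise densities, with any sampling ratio. We give necessary and sufficient conditions for optimality and show that the optimizer at each moment order is unique in dimension $d\ge2$. We then find its tail. For moment order $\lambda$ and sensitivity $\Delta$,
$$\ln\Pr(\|X\|>r)\sim-\frac{2}{(\lambda+1)\Delta}\,r\ln r .$$
Consequently no $p$EM is optimal, in any dimension or for any parameters. Nevertheless, one $p$EM comes very close in high dimension. With the other parameters fixed, GM exceeds the smallest possible loss by $c^*/d+O(d^{-2})$, while $p^*$EM exceeds it by only $O(d^{-2})$. Both $c^*>0$ and $p^*\in(2\sqrt2/3,2)$ are given by explicit formulas.

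**INDEX TERMS** Differential Privacy, Moments Accountant, Optimal Noise, Gaussian Mechanism, Tail Decay.

## I. INTRODUCTION

Differentially private stochastic gradient descent (DP-SGD) adds noise to clipped gradients, and MA [2] converts the moments of the privacy loss into an $(\varepsilon,\delta)$ guarantee. The noise is usually Gaussian. The main theorem of Li et al. [1, Theorem 7] states that this choice is not optimal at a given mean square error. They also found numerically that $p$EM with a suitable $p$ can do better, and that the gain fades as the dimension grows.

### A. MOTIVATION

Excluding one density leaves three questions open. What does the optimal noise look like? Is it a $p$EM? How far from the optimum are GM and the best $p$EM?

### B. BASIC IDEA

For a fixed moment order the problem is convex. Its stationarity equation balances the cost $\|x\|^2$ against the $(\lambda+1)$-th power of a likelihood ratio. This suggests that an outward step of length $\Delta$ divides the optimal density by about $\|x\|^{2/(\lambda+1)}$. The resulting decay is faster than $p=1$ and slower than every $p>1$.

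In high dimension, the noise concentrates in a thin shell and the far tail hardly affects the loss. The width of the shell affects it at order $1/d$, and the exponent $p$ controls this width.

### C. CHALLENGES AND CONTRIBUTIONS

There are two obstacles. The optimizer need not be smooth or monotone, and its worst-case shifts are unknown. Also, a lower bound must cover every density and still be accurate to order $d^{-2}$. We obtain the following results.

1) We characterize the optimal noise and prove its uniqueness for $d\ge2$ (Theorem 2). This strengthens the averaged necessary conditions of [1, Theorem 6].

2) We determine its tail, including the constant (Theorem 3). This extends non-optimality from GM to every $p$EM (Corollary 1).

3) We determine the optimal loss up to $O(d^{-2})$ and show that an explicit $p$EM attains it to this accuracy (Theorems 1 and 4, Corollary 2). This answers the closing question of [1] in high dimension.

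Sections II and III give background. Section IV treats $p$EM, Section V treats arbitrary noise, and Section VI evaluates the formulas. Proofs are in the Appendix.

## II. RELATED WORK

### A. PRIVACY LOSS ACCOUNTANT

MA [2] amounts to Rényi differential privacy [3] at integer orders. With subsampling, two directions of the divergence must be compared. Mironov, Talwar and Zhang [4] showed that one direction dominates for symmetric pairs; see also [1, Theorem 3]. Lemma 1 is this known fact, with a short proof included.

### B. NOISE DISTRIBUTION DESIGN AND OPTIMAL MECHANISM

For pure privacy and scalar queries, staircase noise is optimal [5]. Alghamdi et al. minimize the worst-case Kullback–Leibler divergence, for scalars [6] and for vectors [7]. They find numerically that GM can be beaten, although it is optimal for quadratic cost as the sensitivity vanishes [8]. Our existence argument follows the compactness argument of [6].

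The closest work to Theorems 2 and 3 is that of Gilani et al. [9]. They pose the scalar Rényi problem without subsampling, prove convexity and a reduction to symmetric noise, and optimize numerically. Both [6] and [9] impose geometric tails on their approximations. To our knowledge, the tail of the true optimizer had not been determined.

The closest work to Theorem 4 is that of Wei, Bienstock and Polychroniadou [11], which follows the central limit theorem of [10]. For a single release and sufficiently small $\delta$, they prove that GM is optimal among additive mechanisms as $d\to\infty$. They give no rate, and they tune a spherical generalized gamma family numerically. Their criterion is the exact privacy curve, whereas ours is MA. Like them, we use a supporting line in the squared radius and a normal approximation on the sphere. We combine these with the variational formula for $f$-divergences [15] and a WKB-type correction, which resolves the $1/d$ term. Shape selection for generalized Gaussian noise is also studied in [12] and [13].

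The proof of [1, Theorem 7] expands a stationarity identity in $\lambda$ while holding fixed multipliers that may depend on $\lambda$. We do not rely on it.

## III. PRELIMINARIES

Fix a dimension $d$, a sensitivity $\Delta>0$, a sampling ratio $q\in(0,1]$, a number of iterations $T\ge1$ and $\delta\in(0,1)$. Let $\mathbb B=\{v\in\mathbb R^d:\|v\|\le\Delta\}$. For a moment order $\lambda\in\mathbb Z^+$ put $\alpha=\lambda+1$. The letter $C$ denotes constants that may change from line to line.

### A. MA WITH PRIVACY AMPLIFICATION

For a density $h$, let $h_{q,v}(x)=(1-q)h(x)+qh(x-v)$ and
$$I_v(h)=\int h_{q,v}^{\alpha}h^{1-\alpha},\qquad \tilde I_v(h)=\int h^{\alpha}h_{q,v}^{1-\alpha},\qquad M_\lambda(h)=\sup_{v\in\mathbb B}\max\{I_v(h),\tilde I_v(h)\}.$$
The loss reported by MA is
$$\varepsilon(h)=\inf_{\lambda\in\mathbb Z^+}\varepsilon_\lambda(h),\qquad \varepsilon_\lambda(h)=\frac{T\ln M_\lambda(h)+\ln(1/\delta)}{\lambda}.\tag{1}$$
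Rényi divergence increases with its order, so $\lambda^{-1}\ln M_\lambda(h)$ is nondecreasing in $\lambda$. We write $m_2(h)=\int\|x\|^2h(x)\,dx$.

### B. A TANGENT INEQUALITY

Put
$$f(t)=(1-q+qt)^\alpha,\qquad \psi(t)=tf'(t)-f(t),\qquad \Phi(a,b)=b\,f(a/b).$$
Then $I_v(h)=\int\Phi(h(x-v),h(x))\,dx$. The function $\Phi$ is convex and homogeneous of degree one, hence subadditive. Convexity of $f$ gives
$$\Phi(a,b)\ge f'(r)\,a-\psi(r)\,b\qquad(r>0),\tag{2}$$
with equality at $r=a/b$. We also have $0\le tf'\le\alpha f$ and $|\psi|\le\alpha f$. As $t\to\infty$, $\psi(t)\sim\lambda q^\alpha t^\alpha$ and $f'(t)=O(t^{\alpha-1})$.

## IV. p-POWER EXPONENTIAL MECHANISM FAMILY

For $p>0$, let $h_p(x)\propto\exp(-\|x\|^p/\beta)$, where $\beta$ is chosen so that $m_2(h_p)=d\sigma^2$. Thus $h_2$ is GM.

### A. MA FOR pEM IN HIGH DIMENSION

Let $m=\Delta^2/\sigma^2$. For $0\le k\le\alpha$ put
$$w_k=\binom{\alpha}{k}q^k(1-q)^{\alpha-k},\qquad s_k=\frac{k(k-1)m}{2},$$
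$$A_k=s_k\Big(2+4s_k+\frac m2\Big),\qquad B_k=s_k(2+s_k).$$
Define
$$G=\sum_kw_ke^{s_k},\qquad A=\sum_kw_ke^{s_k}A_k,\qquad B=\sum_kw_ke^{s_k}B_k.\tag{3}$$
These numbers depend on $\lambda,q,m$ but not on $d$. The first is the familiar Gaussian value, $G=M_\lambda(h_2)$.

**Theorem 1.** *Fix $p,\lambda,q,m$. As $d\to\infty$,*
$$M_\lambda(h_p)=G+\frac1d\Big[A\Big(\frac p2-1\Big)+B\Big(\frac2p-1\Big)\Big]+O(d^{-2}).$$

*Proof.* See Appendix B1.

### B. MECHANISM SELECTION

The bracket in Theorem 1 has the unique minimizer
$$p^*_\lambda=2\sqrt{B/A},\tag{4}$$
where it equals $-(\sqrt A-\sqrt B)^2$. For $k\ge2$ we have $m\le s_k$, so $1<A_k/B_k<9/2$. Hence
$$2\sqrt2/3<p_\lambda^*<2.$$
This is nearly the interval $[1,2]$ searched in the experiments of [1].

## V. ANALYSIS OF OPTIMAL MECHANISM

### A. PROBLEM FORMULATION

Call a density *feasible* if $m_2(h)\le d\sigma^2$.

**Problem 1.** Determine $V_\lambda=\inf_hM_\lambda(h)$ and $\varepsilon^*=\inf_h\varepsilon(h)$, where $h$ ranges over all feasible densities.

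A feasible $h$ with $M_\lambda(h)=V_\lambda$ is called *$\lambda$-optimal*. Theorem 2 shows that the constraint is active, so this is Problem 1 of [1].

### B. NECESSARY AND SUFFICIENT CONDITIONS

If $M_\lambda(h)<\infty$, then $h>0$ almost everywhere (Lemma 2), and we put $\rho_v(x)=h(x-v)/h(x)$.

**Theorem 2.** *A $\lambda$-optimal density exists. For $d\ge2$ it is unique and spherically symmetric.*

*In every dimension, $h$ is $\lambda$-optimal if and only if $M_\lambda(h)<\infty$, $m_2(h)=d\sigma^2$, and there are a probability measure $\nu$ on $\mathbb B$ and constants $\kappa>0$, $c$, $C$ such that:*

*(i) $I_v(h)=M_\lambda(h)$ for $\nu$-almost every $v$;*

*(ii) for almost every $x$,*
$$\int\big[f'(\rho_v(x+v))-\psi(\rho_v(x))\big]\,\nu(dv)=c-\kappa\|x\|^2;$$

*(iii) for every $y$,*
$$\int_{\|x-y\|\le1}\int\rho_v(x)^\alpha\,\nu(dv)\,dx\le C(1+\|y\|^2).$$

*The measure $\nu$ can be chosen invariant under orthogonal maps, with support containing the sphere $\|v\|=\Delta$.*

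*Proof.* See Appendix B2.

### C. TAIL OF THE OPTIMAL NOISE

**Theorem 3.** *For all $d,\lambda,q,\Delta,\sigma$, if $X$ has a $\lambda$-optimal density, then*
$$\lim_{r\to\infty}\frac{\ln\Pr(\|X\|>r)}{r\ln r}=\lim_{\|y\|\to\infty}\frac{\ln\Pr(\|X-y\|\le1)}{\|y\|\ln\|y\|}=-\frac{2}{(\lambda+1)\Delta}.$$

*Proof.* See Appendix B3.

The order $r\ln r$ is that of a Poisson tail. The constant does not depend on $d$, $q$ or $\sigma$. The proofs of Theorems 2 and 3 apply to all real $\lambda>0$, so they also cover the continuous quadratic-cost problem of [9].

No density whose logarithmic tail has order $r^p$ can be $\lambda$-optimal. This excludes spherical generalized gamma noise, finite Gaussian mixtures and densities with geometric tails. For $p$EM the conclusion also holds after minimizing over $\lambda$.

**Corollary 1.** *For every $p>0$ and all $d,q,\Delta,\sigma,T,\delta$, we have $\varepsilon(h_p)>\varepsilon^*$.*

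*Proof.* See Appendix B4.

### D. NEAR OPTIMALITY OF pEM

**Theorem 4.** *Fix $\lambda,q,m$. As $d\to\infty$,*
$$V_\lambda=G-\frac{(\sqrt A-\sqrt B)^2}{d}+O(d^{-2}).$$
*Consequently, for each fixed $p>0$,*
$$M_\lambda(h_p)-V_\lambda=\frac{A\,(p-p_\lambda^*)^2}{2p\,d}+O(d^{-2}).$$

*Proof.* See Appendix B5.

The Gaussian loss $\varepsilon_{\rm GM}=\varepsilon(h_2)$ does not depend on $d$. Since $G\ge q^\alpha e^{s_\alpha}$, we have $\lambda^{-1}\ln G\to\infty$. So the infimum in (1) for GM is attained on a finite set $\Lambda$ of orders. Let
$$c^*=\max_{\lambda\in\Lambda}\frac{T(\sqrt A-\sqrt B)^2}{\lambda G}>0,$$
and let $p^*$ be the exponent (4) at a maximizing order.

**Corollary 2.** *Fix $q,m,T,\delta$. As $d\to\infty$,*
$$\varepsilon^*=\varepsilon_{\rm GM}-\frac{c^*}{d}+O(d^{-2}),\qquad 0<\varepsilon(h_{p^*})-\varepsilon^*=O(d^{-2}).$$

*Proof.* See Appendix B6.

## VI. EVALUATION OF THE FORMULAS

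For $q=1$, put $a_1=\sqrt{4+(2\lambda+1)^2m}$ and $a_2=\sqrt{4+\lambda(\lambda+1)m}$ at the selected order. Then
$$p^*=\frac{2a_2}{a_1},\qquad c^*=\frac{T(\lambda+1)m}{4}(a_1-a_2)^2.$$
Table 1 takes $\delta=10^{-5}$ and $Tm=1$, so that $\Lambda=\{5\}$ and $\varepsilon_{\rm GM}\approx5.303$ in every row. Its entries are values of these formulas, not finite-dimensional experiments.

**TABLE 1.** Best exponent and coefficient of the gain.

| $\sigma/\Delta$ | $T$ | $p^*$ | $c^*$ |
|---|---|---|---|
| 1 | 1 | 1.043 | 42.9 |
| 2 | 4 | 1.159 | 9.09 |
| 4 | 16 | 1.426 | 1.43 |
| 10 | 100 | 1.817 | 0.065 |

## VII. CONCLUSION

At each moment order, the optimal noise under MA has a Poisson-type tail and lies outside the $p$EM family. In high dimension, however, the exponent (4) captures the whole $1/d$ gain that any additive noise can achieve over GM.

These results concern additive noise and the accountant (1), not the exact privacy curve. The constants in the $O(d^{-2})$ terms depend on the fixed parameters and have not been computed. Uniqueness for $d=1$ remains open.

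## REFERENCES

[1] Y. Li, X. Ren, F. Zhao, and S. Yang, "p-Power exponential mechanisms for differentially private machine learning," *IEEE Access*, 2021, doi:10.1109/ACCESS.2021.3129130.

[2] M. Abadi et al., "Deep learning with differential privacy," in *Proc. of CCS*, 2016.

[3] I. Mironov, "Rényi differential privacy," in *Proc. of IEEE CSF*, 2017.

[4] I. Mironov, K. Talwar, and L. Zhang, "Rényi differential privacy of the sampled Gaussian mechanism," arXiv:1908.10530, 2019.

[5] Q. Geng and P. Viswanath, "The optimal noise-adding mechanism in differential privacy," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[6] W. Alghamdi, S. Asoodeh, F. P. Calmon, O. Kosut, L. Sankar, and F. Wei, "Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime," arXiv:2207.00420, 2022.

[7] W. Alghamdi et al., "Optimal multidimensional differentially private mechanisms in the large-composition regime," in *Proc. of ISIT*, 2023.

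[8] W. Alghamdi et al., "Schrödinger mechanisms: Optimal differential privacy mechanisms for small sensitivity," in *Proc. of ISIT*, 2023.

[9] A. Gilani, J. F. Gomez, S. Asoodeh, F. P. Calmon, O. Kosut, and L. Sankar, "Optimizing noise distributions for differential privacy," in *Proc. of ICML*, 2025, arXiv:2504.14730.

[10] J. Dong, W. J. Su, and L. Zhang, "A central limit theorem for differentially private query answering," arXiv:2103.08721, 2021.

[11] Y. Wei, A. Bienstock, and A. Polychroniadou, "Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy," in *Proc. of ICML*, 2026, arXiv:2606.08681.

[12] R. Rinberg, I. Shumailov, V. Singhal, R. Cummings, and N. Papernot, "Beyond Laplace and Gaussian: Exploring the generalized Gaussian mechanism for private machine learning," arXiv:2506.12553, 2025.

[13] X. Zhang, M. Ould Haye, and Y. Q. Zhao, "Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy," arXiv:2608.31138, 2026.

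[14] T. van Erven and P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] X. Nguyen, M. J. Wainwright, and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

## APPENDIX. PROOFS OF THE THEORETICAL RESULTS

### A. THREE LEMMAS

**Lemma 1 (see [4]).** *If $h$ is even and positive almost everywhere, then $\tilde I_v(h)\le I_v(h)$.*

*Proof.* The substitution $x\mapsto v-x$ exchanges $h(x)$ and $h(x-v)$. This gives equality for $q=1$. For $q<1$, $\tilde I_v$ is finite, and we may assume that $I_v$ is finite too. The function
$$S(z)=\frac{z^\alpha-z^{1-\alpha}}{z-1}=\frac{\sinh((\alpha-\frac12)\ln z)}{\sinh(\frac12\ln z)}$$
is an increasing function of $|\ln z|$. Put $t=\rho_v(x)$, $z=1-q+qt$ and $z'=1-q+q/t$. Then $I_v-\tilde I_v=q\int h\,(t-1)S(z)$. Adding the substituted form of this identity gives
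$$2(I_v-\tilde I_v)=q\int h\,(t-1)\,[S(z)-S(z')].$$
Since $zz'\ge1$, we have $|\ln z|\ge|\ln z'|$ for $t\ge1$, and the reverse for $t\le1$. So the integrand is nonnegative. ∎

Call a density $g$ *regular* if $m_2(g)<\infty$ and $\ln g$ is Lipschitz. Regular densities form a convex set. For them, $v\mapsto I_v(g)$ is continuous by dominated convergence.

**Lemma 2.**

*(a) A probability law with $\sup_{v\in\mathbb B}I_v<\infty$ has an almost everywhere positive density.*

*(b) If $m_2(g)<\infty$, there are regular $g_n$ with $I_v(g_n)\le I_v(g)$ for all $v$ and $m_2(g_n)\to m_2(g)$.*

*(c) $V_\lambda$ is the minimum of $\sup_{v\in\mathbb B}I_v(h)$ over feasible $h$. A $\lambda$-optimal density exists, and $V_\lambda>1$.*

*Proof.* For a general law $P$, $I_v(P)$ means $\exp(\lambda D_\alpha(P_{q,v}\|P))$, where $D_\alpha$ is Rényi divergence.

(a) Every translate of $P$ by $v\in\mathbb B$ is absolutely continuous with respect to $P$. By iteration, all translates of $P$ are equivalent. So $P$ is equivalent to its convolution with a Gaussian, and hence to Lebesgue measure.

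(b) Convolve $g$ with the density proportional to $e^{-n\|x\|}$, and apply Jensen's inequality to $\Phi$.

(c) The laws with second moment at most $d\sigma^2$ form a weakly compact set. Rényi divergence is jointly lower semicontinuous under weak convergence [14, Theorem 19]. Hence $\sup_vI_v$ attains its minimum, which is at most the finite Gaussian value. By (a), a minimizer has a positive density $h$. By convexity, $(h(x)+h(-x))/2$ is also a minimizer, and Lemma 1 shows that it is $\lambda$-optimal. Finally, $I_v(h)\ge1$ with equality only if $h(\cdot-v)=h$. This is impossible for $v\ne0$. ∎

For the next lemma, let $\|x\|^2=du$ and $\|v\|^2=m$, and let one of the two vectors have a uniformly random direction. Given a function $t$, define
$$L(x,v)=\frac d2\int_{\|x-v\|^2/d}^{\|x\|^2/d}t(z)\,dz.\tag{5}$$
For a fixed integer $j$ put
$$e_j(u,\tau)=\exp\Big(\frac m2(j^2\tau^2u-j\tau)\Big),$$
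$$R_j(u,\tau,\tau')=-e_j(u,\tau)\Big[\frac{j^4\tau^4m^2u^2}{4}+j\tau'\Big(mu+m^2\big(j\tau u-\tfrac12\big)^2\Big)\Big].$$

**Lemma 3.** *Let $m$ range over a bounded set and $u$ over a compact interval $J\subset[0,\infty)$. Suppose that $t,t',t''$ are bounded, uniformly in $d$, on a fixed neighborhood of $J$ in $[0,\infty)$. Then, uniformly in $m$ and $u$,*
$$\mathbb E e^{jL}=e_j(u,t(u))+\frac1dR_j(u,t(u),t'(u))+O(d^{-2}).$$

*Proof.* Write $Y=\langle x,v\rangle-m/2=\sqrt{mu}\,Z_d-m/2$. Here $Z_d/\sqrt d$ is a coordinate of a uniform unit vector. The lower limit in (5) is $u-2Y/d$, and $|Y|\le C\sqrt d$. Therefore $|L|\le C|Y|$ and
$$L=t(u)Y-t'(u)Y^2/d+O(|Y|^3/d^2).$$
It follows that
$$e^{jL}=e^{jt(u)Y}\big(1-jt'(u)Y^2/d\big)+O(d^{-2}e^{C|Y|}).\tag{6}$$

The odd moments of $Z_d$ vanish, and
$$\mathbb EZ_d^{2n}=(2n-1)!!\prod_{i=0}^{n-1}(1+2i/d)^{-1}.$$
With $s=n(n-1)/d$, the product lies between $1-s$ and $1-s+s^2$. Summing the exponential series gives
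$$\mathbb Ee^{zZ_d}=e^{z^2/2}\big(1-z^4/(4d)\big)+O(d^{-2}),$$
locally uniformly in complex $z$. In particular, $\mathbb Ee^{C|Y|}$ is bounded. Differentiating twice gives
$$\mathbb E[Y^2e^{j\tau Y}]=e_j(u,\tau)\big(mu+m^2(j\tau u-\tfrac12)^2\big)+O(1/d).$$
Now take expectations in (6). ∎

### B. PROOFS OF THEOREMS

#### 1) Proof of Theorem 1

Scale so that $\sigma=1$. By Lemma 1 it suffices to treat
$$I_v(h_p)=\sum_kw_k\,\mathbb Ee^{kL},\qquad L=\ln\rho_v(X),\quad X\sim h_p.$$
First take $\|v\|^2=m$. Put $b=p/2$, $U=\|X\|^2/d$ and $\xi=U-1$. Define $c_d$ by
$$\Theta:=\|X\|^p/\beta=(d/p)\,c_dU^b.$$
Then $L$ has the form (5) with $t(u)=c_du^{b-1}$. By polar coordinates, $\Theta$ has the gamma law with shape $n=d/p$ and scale one.

We have $\mathbb E(\Theta/n)^r=1+r(r-1)/(2n)+O(n^{-2})$ for fixed $r$. Together with $\mathbb EU=1$, this gives
$$c_d=1+\frac{1-b}{d}+O(d^{-2}),\qquad \mathbb EU^i=1+\frac{i(i-1)}{bd}+O(d^{-2}).$$
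Hence $\mathbb E\xi=0$ and $\mathbb E\xi^2=2/(bd)+O(d^{-2})$, while $\mathbb E\xi^3$ and $\mathbb E\xi^4$ are $O(d^{-2})$.

By the gamma Chernoff bound, $\Pr(|\xi|>1/2)$ is exponentially small in $d$. The inequality $\big|\|x\|^p-\|x-v\|^p\big|\le C(1+\|x\|^{(p-1)_+})$ gives
$$|L|\le Cd^{-\min(p,1)/2}(d+\Theta).$$
Thus $\mathbb Ee^{2kL}\le e^{o(d)}$. By Cauchy–Schwarz, the event $|\xi|>1/2$ contributes exponentially little to $\mathbb Ee^{kL}$ and to the moments of $\xi$ above.

On $|\xi|\le1/2$, apply Lemma 3 conditionally on $U$ and expand around $U=1$. With $\varphi(u)=e_k(u,u^{b-1})$,
$$\mathbb Ee^{kL}=e^{s_k}+\frac1d\Big[(1-b)\,\partial_\tau e_k(1,1)+\frac{\varphi''(1)}b+R_k(1,1,b-1)\Big]+O(d^{-2}).$$
Put $K=k(k-1)$ and $l=2k-1$, so that $l^2=4K+1$ and
$$A_k=K(m+m^2l^2/4),\qquad B_k=Km+K^2m^2/4.\tag{7}$$
After division by $e^{s_k}$, the three terms in the bracket are
$$\tfrac m2(1-b)kl,$$
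$$\tfrac{m}{2b}(b-1)\big[2k^2(2b-1)-k(b-2)\big]+\tfrac{m^2}{4b}k^2(bl-k+1)^2,$$
$$-\tfrac{m^2}{4}k^4+k(1-b)\big(m+\tfrac{m^2}4l^2\big).$$
In their sum, the coefficient of $m$ is $K(b+1/b-2)$. The coefficient of $m^2/4$ is $Kl^2(b-1)+K^2(1/b-1)$. So the sum is $A_k(b-1)+B_k(1/b-1)$, which gives the stated expansion at $\|v\|^2=m$.

The same expansion holds uniformly with $m$ replaced by $m'=\|v\|^2\in[0,m]$. The derivative of $G$ in $m'$ is bounded below by a positive constant, and the coefficient of $1/d$ is smooth in $m'$. For large $d$, the sum of the first two terms is therefore largest at $m'=m$. ∎

#### 2) Proof of Theorem 2

Existence is Lemma 2(c). Write $V=V_\lambda$.

**Step 1: multipliers.** In $C(\mathbb B)\times\mathbb R$, consider the convex set
$$\{(\phi,s):\ \text{some regular }g\text{ has }I_v(g)\le\phi(v)\text{ on }\mathbb B\text{ and }m_2(g)\le s\}.$$
By Lemma 2(c), it is disjoint from the open convex set $\{\max\phi<V,\ s<d\sigma^2\}$. The Hahn–Banach and Riesz theorems give a nonzero separating pair $(\nu,\kappa)$. Both components are nonnegative, because the open set is closed under decreasing $\phi$ or $s$. Thus
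$$\int I_v(g)\,\nu(dv)+\kappa\,m_2(g)\ge V\nu(\mathbb B)+\kappa d\sigma^2\tag{8}$$
for regular $g$. By Lemma 2(b), (8) holds for every density with a finite second moment.

We have $\nu\neq0$, since $m_2(g)$ can be arbitrarily small. Normalize $\nu(\mathbb B)=1$. We have $\kappa>0$, since $V>1$ while $\sup_vI_v(g)\to1$ for $g\propto e^{-\|x\|/n}$ as $n\to\infty$. Applying (8) to orthogonal images of $g$ and averaging, we may take $\nu$ invariant.

Let $h$ be any $\lambda$-optimal density. It must give equality in (8). This proves (i) and $m_2(h)=d\sigma^2$.

Suppose that $\nu$ were supported in $\theta\mathbb B$ with $0<\theta<1$. For $X\sim h$, the density $g$ of $\theta X$ satisfies $I_v(g)=I_{v/\theta}(h)\le V$ on $\theta\mathbb B$, and $m_2(g)<d\sigma^2$. This contradicts (8). So the support meets the sphere $\|v\|=\Delta$, and by invariance it contains that sphere.

**Step 2: uniqueness.** Let $h$ and $\bar h$ be $\lambda$-optimal. Applying (8) to their average forces equality in the convexity inequality for $\Phi$. Since $f$ is strictly convex, $\nu$-almost every $v$ is an almost everywhere period of $h/\bar h$.

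These periods form a closed subgroup, because translation of $\arctan(h/\bar h)$ is continuous in $L^1_{\rm loc}$. The subgroup therefore contains the sphere $\|v\|=\Delta$, which generates $\mathbb R^d$ when $d\ge2$. Hence $h=\bar h$. Spherical symmetry follows from uniqueness.

**Step 3: condition (ii).** Put $c=V+\kappa d\sigma^2$ and
$$\mathcal E(g)=\iint\Phi(g(x-v),g(x))\,dx\,\nu(dv)+\int(\kappa\|x\|^2-c)\,g(x)\,dx.$$
By (8) and homogeneity, $\mathcal E(g)\ge0=\mathcal E(h)$ for all positive $g$ with $\int(1+\|x\|^2)g<\infty$.

For bounded measurable $\eta$, differentiate $\mathcal E(h(1+s\eta))$ at $s=0$. For small $|s|$, the derivative of the first integrand is dominated by $C\,\Phi(h(x-v),h(x))$. This follows from $tf'\le\alpha f$, $|\psi|\le\alpha f$ and $f(3t)\le3^\alpha f(t)$. We obtain
$$\iint\big[f'(\rho_v(x))(h\eta)(x-v)-\psi(\rho_v(x))(h\eta)(x)\big]dx\,\nu(dv)=\int(c-\kappa\|x\|^2)\,h\eta .$$
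Both terms on the left are absolutely integrable. Replace $x$ by $x+v$ in the first. Since $\eta$ is arbitrary, (ii) follows.

**Step 4: condition (iii).** Take $g(x)=e^{-\|x-y\|}$ and use $\mathcal E(h+sg)\ge\mathcal E(h)$ for $s>0$. By convexity, the difference quotients of the first integrand decrease as $s\downarrow0$. By subadditivity, they are at most the integrable function $\Phi(g(x-v),g(x))$. Monotone convergence gives
$$0\le\iint\big[f'(\rho_v(x))g(x-v)-\psi(\rho_v(x))g(x)\big]dx\,\nu(dv)+\int(\kappa\|x\|^2-c)\,g.$$
Now $g(x-v)\le e^\Delta g(x)$, and $e^\Delta f'(t)-\psi(t)\le C-t^\alpha/C$ for $t\ge0$. Hence
$$\iint\rho_v(x)^\alpha g(x)\,dx\,\nu(dv)\le C(1+\|y\|^2),$$
which implies (iii).

**Step 5: sufficiency.** Suppose that $h$ satisfies the stated conditions. Integrating (ii) against $h$ and using (i) gives $c=M_\lambda(h)+\kappa d\sigma^2$.

A regular $g$ varies by a bounded factor on unit balls. So integrating (iii) against $g(y)$ gives $\iint\rho_v^\alpha g\,dx\,\nu(dv)<\infty$. Apply (2) with $a=g(x-v)$, $b=g(x)$ and $r=\rho_v(x)$. Both terms on the right are integrable, and (ii) yields
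$$\int I_v(g)\,\nu(dv)\ge c-\kappa\,m_2(g).$$
Lemma 2(b) extends this to every feasible $g$. Thus $M_\lambda(g)\ge M_\lambda(h)$. ∎

#### 3) Proof of Theorem 3

Let $h$ be $\lambda$-optimal, and let $\nu$ be the invariant measure from Theorem 2.

**Step 1: integrability.** For $v\in\mathbb B$ we have $q^\alpha\int h(x-v)^\alpha h(x)^{1-\alpha}dx\le V_\lambda$. Integrating over $v$ with Lebesgue measure gives
$$\iint_{\|x-z\|\le\Delta}h(z)^\alpha h(x)^{1-\alpha}\,dx\,dz<\infty.\tag{9}$$
By Jensen's inequality and $\int h=1$, we have $\int_{z+\mathbb B}h^{1-\alpha}\ge\operatorname{vol}(\mathbb B)^\alpha$. So (9) gives $\int h^\alpha<\infty$.

The function $x\mapsto\int_{x+\mathbb B}h^\alpha$ is then continuous and positive. Hence (9) also shows that $h^{1-\alpha}$ is locally integrable. It follows that $\ln h$ is locally integrable.

**Step 2: upper bound.** Since $f'\ge0$ and $\psi(t)\le C(1+t^\alpha)$, condition (ii) gives
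$$h(x)^\alpha\le C\|x\|^{-2}\int h(x-v)^\alpha\,\nu(dv)$$
for almost every sufficiently large $x$. Thus $N(r)=\int_{\|x\|>r}h^\alpha$ satisfies $N(r)\le Cr^{-2}N(r-\Delta)$ for large $r$. Iterating gives
$$\ln N(r)\le-\frac2\Delta\,r\ln r+O(r).$$
Hölder's inequality on shells of width one now yields
$$\Pr(\|X\|>r)\le C\sum_{j\ge0}(r+j+1)^{d}N(r+j)^{1/\alpha}\le\exp\Big(-\frac{2}{\alpha\Delta}r\ln r+O(r)\Big).\tag{10}$$

**Step 3: lower bound.** Let $\ell(y)$ be the average of $\ln h$ over the unit ball centered at $y$. By Step 1, $\ell$ is finite and continuous. By Jensen's inequality, $e^{\alpha(\ell(y-v)-\ell(y))}$ is at most the average of $\rho_v^\alpha$ over that ball. So (iii) gives
$$\int e^{\alpha\ell(y-v)}\,\nu(dv)\le C(1+\|y\|^2)\,e^{\alpha\ell(y)}.\tag{11}$$

Fix $0<\Delta'<\Delta$. For a unit vector $e$, consider the cap
$$\{v\in\mathbb B:\langle v,e\rangle>(\Delta+\Delta')/2\}.$$
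Its $\nu$-measure is positive, because $\Delta e$ lies in the support. By invariance, this measure does not depend on $e$. If $y=se$ with $s\ge2\Delta$ and $v$ lies in the cap, then
$$\|y-v\|^2\le s^2-s(\Delta+\Delta')+\Delta^2\le(s-\Delta')^2.$$

Put $n(r)=\min_{\|y\|\le r}e^{\alpha\ell(y)}>0$. For $2\Delta\le\|y\|\le r$, restrict (11) to the cap. Points with $\|y\|<2\Delta$ already lie in the ball of radius $r-\Delta'$ when $r\ge3\Delta$. Together these give
$$n(r)\ge C^{-1}r^{-2}\,n(r-\Delta')$$
for large $r$. Therefore $\ln n(r)\ge-(2/\Delta')\,r\ln r-O(r)$. By Jensen's inequality again,
$$\Pr(\|X-y\|\le1)\ge C^{-1}e^{\ell(y)}\ge\exp\Big(-\frac{2}{\alpha\Delta'}\|y\|\ln\|y\|-O(\|y\|)\Big).\tag{12}$$

Finally, $\Pr(\|X-y\|\le1)\le\Pr(\|X\|>\|y\|-2)$. Combining this with (10) and (12), and letting $\Delta'\uparrow\Delta$, proves both limits. ∎

#### 4) Proof of Corollary 1

For $X\sim h_p$, we have $\ln\Pr(\|X\|>r)\sim-r^p/\beta$. Theorem 3 gives $M_\lambda(h_p)>V_\lambda$ for every $\lambda$. This proves the claim whenever the infimum in (1) is attained for $h_p$.

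By Lemma 1, $\varepsilon_\lambda(h_p)\to T\ln R$ as $\lambda\to\infty$, where $R=\sup_{x,\,v\in\mathbb B}(1-q+q\rho_v(x))$.

**Case 1: $p>1$.** Here $R=\infty$ and every $\varepsilon_\lambda(h_p)$ is finite. So the infimum is attained.

**Case 2: $p\le1$ and $(d,p)\ne(1,1)$.** Here $R=1-q+qe^{\Delta^p/\beta}$. For each $v\in\mathbb B$, we have $1-q+q\rho_v<R$ almost everywhere. The continuous functions $v\mapsto R^{-\lambda}I_v(h_p)$ therefore decrease to zero as $\lambda\to\infty$. By Dini's theorem the convergence is uniform. So $\varepsilon_\lambda(h_p)$ is eventually below its limit, and the infimum is attained.

**Case 3: $d=p=1$.** If the infimum is not attained, it equals $T\ln R$. We beat this value with a periodic perturbation, in the spirit of the staircase mechanism [5]. Scale so that $\beta=1$, put $\omega=2\pi/\Delta$, and take
$$g(x)\propto e^{-\phi(|x|)},\qquad\phi(r)=r+\tau\cos(\omega r+\vartheta).$$
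For a standard exponential variable $E$,
$$\operatorname{Cov}(E^2,e^{i\omega E})=2(1-i\omega)^{-3}-2(1-i\omega)^{-1}\ne0.$$
So some phase $\vartheta$ and small $\tau$ give $m_2(g)<m_2(h_1)$ and $\phi'\ge1/2$.

Dilate $g$ by a factor $1/\theta>1$ to restore the second moment. Since $\phi(r+\Delta)=\phi(r)+\Delta$, the log-likelihood ratios of the dilated density are at most $\Delta-(1-\theta)\Delta/2<\Delta$. Letting $\lambda\to\infty$ shows that its loss is below $T\ln R$. ∎

#### 5) Proof of Theorem 4

The upper bound on $V_\lambda$ is Theorem 1 with $p=p^*_\lambda$. The second formula follows from the first and Theorem 1. It remains to prove the lower bound. Scale so that $\sigma=1$.

**Step 1: reduction to one variable.** Let $t$ be smooth on $[0,\infty)$, with $t(z)=1/z$ for $z\ge2$. Define $L$ by (5). For fixed $d$, $L$ is bounded on $\mathbb R^d\times\mathbb B$, and $L(x+v,v)=-L(x,-v)$.

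Let $X\sim h$, where $h$ is feasible and $M_\lambda(h)<\infty$. Apply (2) with $r=e^{L(x,v)}$, integrate over $x$, and average over the sphere $\|v\|=\Delta$. This gives $M_\lambda(h)\ge\mathbb E\Psi(\|X\|^2/d)$, where
$$\Psi(u)=\sum_kw_k\big[k\,\mathbb E_ve^{(1-k)L}-(k-1)\,\mathbb E_ve^{kL}\big],\qquad\|x\|^2=du.$$
Put $\xi=u-1$ and $\kappa_0=\sum_kw_ks_ke^{s_k}>0$. Since $\mathbb E\|X\|^2/d\le1$, it suffices to choose $t$ so that
$$\Psi(u)+\kappa_0\xi\ge G-\frac{(\sqrt A-\sqrt B)^2}{d}-\frac{C}{d^2}\qquad\text{for all }u\ge0.\tag{13}$$

For $u\ge4$ and $d\ge4m$, the integration in (5) stays above $u/2$. So $|L|\le\sqrt m\,|Z_d|+m/4$, and $\Psi(u)$ is bounded below independently of $u$, $d$ and $t$. Hence (13) holds for all $u\ge u_1$, with a fixed $u_1\ge4$. From now on $u\in[0,u_1]$.

**Step 2: the leading term.** Define
$$H(u,\tau)=\sum_kw_k\big[k\,e_{1-k}(u,\tau)-(k-1)\,e_k(u,\tau)\big]+\kappa_0\xi-G.$$
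For $j\in\{k,1-k\}$ and $\tau=1/u$, we have $e_j=e^{s_k/u}$ and $\partial_\tau e_j=\frac m2j(2j-1)e_j$. At $(u,\tau)=(1,1)$ we also have $\partial^2_\tau e_j=j^2\big(m+m^2(2k-1)^2/4\big)e^{s_k}$. Using (7), we find
$$H(u,1/u)=W(u):=\sum_kw_ke^{s_k/u}+\kappa_0\xi-G,$$
$$\partial_\tau H(u,1/u)=0,\qquad\partial_\tau^2H(1,1)=-A.$$
The function $W$ is strictly convex, with $W(1)=W'(1)=0$ and $W''(1)=B$. Thus, for $u>0$,
$$H(u,1/u+y)=W(u)-y^2Q(u,y),\qquad W(u)=\xi^2W_0(u).$$
Here $Q$ and $W_0$ are smooth, $Q(1,0)=A/2$, $W_0>0$ and $W_0(1)=B/2$.

Put $a=\sqrt{B/A}$. By the implicit function theorem, the equation $z^2Q(u,\xi z)=W_0(u)$ has a smooth solution $z(u)$ near $u=1$ with $z(1)=a$. Set $y_0(u)=\xi z(u)$, so that $y_0^2\,Q(u,y_0)=W$.

Choose an open interval $J\subset(1/2,3/2)$ around $1$ so small that, for $u\in J$, the map $y\mapsto yQ(u,y)$ increases between $0$ and $y_0(u)$. Then $(\theta y_0)^2Q(u,\theta y_0)\le\theta W(u)$ for $0\le\theta\le1$. Hence
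$$H(u,1/u+\theta y_0(u))\ge(1-\theta)W(u)\qquad(u\in J,\ 0\le\theta\le1).\tag{14}$$

**Step 3: small radii.** If $\tau\ge0$, $\tau u\le1$ and $k\ge1$, then
$$e_{1-k}/e_k=\exp\Big(\frac m2(2k-1)\tau(1-\tau u)\Big)\ge1.$$
Every summand in $H$ is then nonnegative, and the one with $k=\alpha$ is at least $q^\alpha e^{m\tau/2}$. Choose $u_0\in(0,1/2)$ with $q^\alpha e^{m/(2u_0)}\ge G+\kappa_0+1$.

Choose a smooth $t_0$ on $[0,\infty)$ with $t_0(u)=1/u$ for $u\ge u_0$, and $1/u_0\le t_0(u)\le1/u$ for $0<u\le u_0$. A smooth interpolation between $1/u_0$ and $1/u$ does this. Then
$$H(u,t_0(u))\ge1\qquad(0\le u\le u_0).\tag{15}$$

**Step 4: the test function.** Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in $J$ and equal to one near $1$. For constants $\gamma$ and $N>0$ to be chosen, and $d\ge N$, put
$$t=t_0+\chi\Big[\Big(1-\frac Nd\Big)y_0+\frac\gamma d\Big],\qquad t_\infty=t_0+\chi y_0.$$
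The difference $t-t_\infty$ and its first two derivatives are $O(1/d)$. Lemma 3 and Taylor's formula give, uniformly on $[0,u_1]$,
$$\Psi(u)+\kappa_0\xi-G=H\Big(u,\,t_0+\Big(1-\frac Nd\Big)\chi y_0\Big)+\frac{P(u)+\gamma D(u)}d+O(d^{-2}),\tag{16}$$
where
$$P(u)=\sum_kw_k\big[kR_{1-k}-(k-1)R_k\big]\big(u,t_\infty(u),t_\infty'(u)\big),$$
$$D(u)=\chi(u)\,\partial_\tau H(u,t_\infty(u)).$$
The remainder depends on $N$ and $\gamma$. The smooth functions $P$ and $D$ do not.

The first term on the right of (16) is at least $c_0N\xi^2/d$, with $c_0>0$ independent of $N$ and $d$. Indeed, on $J$ use (14) with $\theta=(1-N/d)\chi$. On $[0,u_0]$ use (15). Elsewhere the term equals $W(u)$.

Near $u=1$ we have $D=-2y_0Q-y_0^2\,\partial_yQ$, evaluated at $(u,y_0(u))$. So $D(1)=0$ and $D'(1)=-Aa\ne0$. Choose $\gamma=P'(1)/(Aa)$. Then $P+\gamma D$ has zero derivative at $1$, so
$$P(u)+\gamma D(u)\ge P(1)-C_1\xi^2\qquad\text{on }[0,u_1]$$
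for some $C_1>0$. Now choose $N=C_1/c_0$. Equation (16) becomes
$$\Psi(u)+\kappa_0\xi\ge G+P(1)/d-O(d^{-2}).$$

**Step 5: the constant.** We have $t_\infty(1)=1$ and $t_\infty'(1)=a-1$. With $K=k(k-1)$, the identity $k^3-(k-1)^3=3K+1$ and (7) give
$$\big[kR_{1-k}-(k-1)R_k\big](1,1,a-1)=e^{s_k}\Big[\frac{m^2}4K(3K+1)+2(a-1)A_k\Big].$$
Also $m^2K(3K+1)/4=A_k-B_k$. Summing over $k$,
$$P(1)=A-B+2(a-1)A=-(\sqrt A-\sqrt B)^2.$$
This proves (13). ∎

#### 6) Proof of Corollary 2

Choose an order $\lambda_1$ at which $T\lambda_1^{-1}\ln G>\varepsilon_{\rm GM}+1$. By monotonicity of $\lambda^{-1}\ln M_\lambda$ and Theorem 4, for large $d$ every feasible $h$ satisfies
$$\varepsilon_\lambda(h)\ge T\lambda_1^{-1}\ln V_{\lambda_1}>\varepsilon_{\rm GM}\qquad(\lambda\ge\lambda_1).$$
So only the finitely many orders $\lambda<\lambda_1$ affect $\varepsilon^*$. For each of them, Theorem 4 gives
$$\inf_h\varepsilon_\lambda(h)=\varepsilon_\lambda(h_2)-\frac{T(\sqrt A-\sqrt B)^2}{\lambda G\,d}+O(d^{-2}).$$
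Taking the minimum proves the formula for $\varepsilon^*$.

Theorem 1, applied at the order that defines $p^*$, gives $\varepsilon(h_{p^*})\le\varepsilon^*+O(d^{-2})$. The strict inequality is Corollary 1. ∎
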